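# A Short Path to the Fisher and Arrow-Debreu Equilibria with Linear Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give an elementary, self-contained proof of Ye's complexity bounds for the Fisher and Arrow-Debreu equilibrium problems with linear utilities, $n$ players and $n$ goods. One primal-dual Newton method, started from an explicit point, handles both problems. If every player values some good, it finds an $\epsilon$-equilibrium in $O(n\log(1/\epsilon))$ iterations of $O(n^3)$ arithmetic operations each, for arbitrary endowments and with constants independent of the data. For rational data of total bit-length $L\ge n^2$, moving to a vertex then yields an exact equilibrium in $O(n^4L)$ arithmetic operations. The exact bound covers the Fisher model with positive budgets and no worthless good, and the Arrow-Debreu model with one good per player whenever an equilibrium with positive prices exists. The analysis rests on one inequality, proved by completing squares. It needs no barrier theory, fixed-point theorem or linear programming algorithm.

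## 1 Introduction

In the exchange market of Walras, each player sells an endowment and spends the proceeds on a best affordable bundle. An equilibrium is a set of prices at which these purchases clear the market. Arrow and Debreu [2] proved its existence under general conditions. In Fisher's special case the budgets are fixed in advance, and for linear utilities Eisenberg and Gale [7] described the equilibrium by a convex program. For the linear exchange model, Eaves [6] gave a linear complementarity formulation, and Gale [8] determined when an equilibrium exists. Nenakhov and Primak [16] and Jain [10] found a convex formulation that the ellipsoid method can solve.

Ye [19] proved that both linear models can be solved approximately in $O(n^4\log(1/\epsilon))$ arithmetic operations, and exactly in $O(n^4L)$. His proof has three parts. The Fisher problem is solved by a weighted primal-dual method, after a centering phase. The Arrow-Debreu problem is solved by a barrier method in the logarithms of the prices. This part relies on the self-concordance theory of Nesterov and Nemirovskii [17], and on the existence theorem to identify the optimal value. Finally, an exact solution is obtained by identifying the optimal partition of the variables and calling a linear programming algorithm. Ye also described a path to the Arrow-Debreu equilibria, along which incomes are taxed and the revenue is refunded. He asked whether it leads to a direct primal-dual algorithm.

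Later, Devanur, Garg and Végh [3] found a convex program that gives a concise proof of existence and rationality, though not these operation counts. The combinatorial algorithms of Duan and Mehlhorn [5] and of Duan, Garg and Mehlhorn [4], and the strongly polynomial algorithm of Garg and Végh [9], have longer analyses and a higher degree in $n$. Further interior-point methods that apply to the Fisher problem are due to Anstreicher [1], Potra [18], and Jiang, Li, Sidford and Zhang [11]. Our concern is the simplicity of the proof rather than a record running time.

This paper has two aims. The first is to derive both of Ye's approximation bounds (Theorems 2 and 5 of [19]) from one algorithm, which follows a slight modification of his path. The modification makes the refund a little larger than the sum of each player's complementarity products. That margin allows a direct estimate of the Newton step (Lemma 1), and so answers Ye's question for the modified path. The second aim is to derive his exact bounds (Theorem 3 and Corollary 4 of [19]) by moving to a vertex of one polytope. The only outside facts we use are Gaussian elimination, Cramer's rule, Hadamard's inequality and basic properties of directed graphs.

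Several ingredients are borrowed. The path and its tax interpretation are Ye's. The use of money flows as variables goes back to Eaves [6]. Short primal-dual steps are due to Kojima, Mizuno and Yoshise [13] and Monteiro and Adler [15], and weighted paths appear in Megiddo [14]. Rounding to a vertex is standard in linear programming [12], and vertices of a polyhedron similar to ours give the rationality proof in [3].

As in [19], we count exact arithmetic operations and comparisons, not bit operations.

## 2 An Interior-Point Algorithm for Both Equilibrium Problems

There are $n$ players and $n$ divisible goods, with one unit of each good. Player $i$ owns $W_{ij}\ge0$ units of good $j$, where $\sum_iW_{ij}=1$. At prices $p$ the player's income is $(Wp)_i$. An allocation $x$ gives player $i$ the utility
$$U_i=\sum_j u_{ij}x_{ij},\qquad u_{ij}\ge0 .$$

The *Arrow-Debreu model* of [19] is the case $W=I$. The *Fisher model* with budgets $w_i>0$ is the case $W_{ij}=w_i/M$, where $M=\sum_iw_i$. Indeed, prices scaled to sum to $M$ then give $(Wp)_i=w_i$.

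**Assumption 1.** *For every player $i$ there is a good $j$ with $u_{ij}>0$.*

This assumption holds throughout. An *equilibrium* consists of prices $p>0$ and an allocation $x\ge0$ with $\sum_ix_{ij}=1$ for all $j$, such that every player receives a best affordable bundle.

Let $\beta_i$ be a variable representing what player $i$ pays per unit of utility, and put
$$s_{ij}=p_j-u_{ij}\beta_i .$$
We call $(x,p,\beta)$ an *$\epsilon$-equilibrium* if $x\ge0$, $p>0$, $\beta>0$, $s\ge0$ and
$$\sum_i x_{ij}=1\quad\forall j,\qquad (1+\epsilon)\,\beta_iU_i\ge (Wp)_i\quad\forall i. \tag{1}$$
Since $s\ge0$, no affordable bundle has utility above $(Wp)_i/\beta_i$. Each player therefore gets at least $1/(1+\epsilon)$ times the best affordable utility. The definition is invariant under positive scaling of $(p,\beta)$. Also, the equations $\sum_ix_{ij}=1$ give
$$\sum_{i,j}x_{ij}s_{ij}+\sum_i\beta_iU_i=\sum_jp_j. \tag{2}$$
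Section 2.3 shows that (1) implies both notions of approximation used in [19].

### 2.1 The path and its starting point

The path is parameterized by the fraction $\gamma\in(0,1)$ of income that a player keeps after tax. We start from
$$\gamma^0=\frac1{9n^2},\qquad x^0_{ij}=\frac1n,\qquad p^0_j=n,\qquad \beta^0_i=\frac{n}{2\sum_k u_{ik}} .$$
This point determines fixed weights $c_{ij}$ and refunds $K_i$:
$$c_{ij}=x^0_{ij}s^0_{ij}=1-\frac{u_{ij}}{2\sum_ku_{ik}},\qquad K_i=n-\gamma^0(Wp^0)_i .$$
Since $0\le(Wp^0)_i\le n^2$, we have
$$c_{ij}\ge\tfrac12,\qquad \sum_jc_{ij}=n-\tfrac12,\qquad n-\tfrac19\le K_i\le n. \tag{3}$$

Write $v_{ij}=x_{ij}s_{ij}$, and let $\|\cdot\|_1$ be the sum of the absolute values of all entries. We say that $(x,p,\beta)$ is *centered at $\gamma$* if $x,p,s>0$ and
$$\begin{aligned}
\sum_i x_{ij}&=1 &&\forall j,\\
\sum_j p_jx_{ij}&=\gamma (Wp)_i+K_i &&\forall i,\\
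\|v-c\|_1&\le \tfrac1{20}.
\end{aligned}\tag{4}$$
The starting point is centered at $\gamma^0$. For comparison, Ye's path (system (27) of [19]) is, after scaling, the case $W=I$, $v=c$, $c_{ij}=1$ and $K_i=n$.

At a centered point, define the *margin* $\kappa_i=K_i-\sum_jv_{ij}$. From (3) and (4),
$$v_{ij}\ge\tfrac14,\qquad \kappa_i\ge\tfrac12-\tfrac19-\tfrac1{20}\ge\tfrac14,\qquad \sum_jp_j\le\frac{n^2}{1-\gamma}. \tag{5}$$
The last bound comes from summing the budget equations in (4). Moreover,
$$\beta_iU_i=\sum_j(p_j-s_{ij})x_{ij}=\gamma(Wp)_i+\kappa_i. \tag{6}$$
Hence $\beta>0$, and a centered point is an $\epsilon$-equilibrium once $(1+\epsilon)\gamma\ge1$. Our task is thus to raise $\gamma$ toward 1 while staying centered.

### 2.2 A primal-dual Newton step

To move from $\gamma$ to $\gamma^+$, put $e=c-v$ and $\Delta=\gamma^+-\gamma$. Solve the following square linear system for $(\dot x,\dot p,\dot\beta)$, where $\dot s_{ij}=\dot p_j-u_{ij}\dot\beta_i$:
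$$\begin{aligned}
s_{ij}\dot x_{ij}+x_{ij}\dot s_{ij}&=e_{ij} &&\forall i,j,\\
\sum_i\dot x_{ij}&=0 &&\forall j,\\
\sum_j(p_j\dot x_{ij}+x_{ij}\dot p_j)&=\gamma^+(W\dot p)_i+\Delta\,(Wp)_i &&\forall i.
\end{aligned}\tag{7}$$
Then set
$$p^+=p+\dot p,\qquad \beta^+=\beta+\dot\beta,\qquad x^+_{ij}=x_{ij}+\frac{p_j}{p_j^+}\,\dot x_{ij}. \tag{8}$$
The factor $p_j/p_j^+$ makes the payments $p_jx_{ij}$ change linearly, which keeps the budget equations exact.

We measure the step by the relative changes
$$a_j=\frac{\dot p_j}{p_j},\qquad b_i=\frac{\dot\beta_i}{\beta_i},\qquad \zeta_{ij}=\frac{\dot x_{ij}}{x_{ij}},\qquad \eta_{ij}=\frac{\dot s_{ij}}{s_{ij}},\qquad \omega_{ij}=\eta_{ij}-a_j .$$
Subscripts are dropped when they are clear, and an unmarked sum runs over all pairs $(i,j)$. The first equation of (7) reads
$$\zeta+\eta=\zeta+\omega+a=e/v. \tag{9}$$

**Lemma 1.** *Let $(x,p,\beta)$ be centered at $\gamma$, and suppose that $\lambda=\gamma-(\gamma^+)^2>0$. For arbitrary values of $e$ and $\Delta$, system (7) has a unique solution, and this solution satisfies*
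$$Q:=\sum v\,(\zeta^2+\omega^2)\ \le\ 8\|e\|_1^2+\frac{\Delta^2}{\lambda}\sum_jp_j .$$

*Proof.* Consider any solution of (7). Put
$$h_i=\beta_iU_i,\qquad e_i=\sum_je_{ij},\qquad \dot U_i=\sum_ju_{ij}\dot x_{ij},\qquad q_i=\sum_jW_{ij}p_j(\gamma^+a_j+\Delta),$$
so that $q_i$ is the right side of the third equation of (7). Squaring (9) gives
$$\sum e^2/v=\sum v\zeta^2+2\sum\dot x\dot s+\sum v\eta^2. \tag{10}$$

We first evaluate the middle sum. Sum the first equation of (7) over $j$ and subtract it from the third. This gives $\beta_i\dot U_i+U_i\dot\beta_i=q_i-e_i$. Using also the second equation, we obtain
$$\sum\dot x\dot s=-\sum_i\dot\beta_i\dot U_i=\sum_i b_i(h_ib_i-q_i+e_i). \tag{11}$$

For the last sum in (10), let $g_{ij}=u_{ij}\beta_ix_{ij}\ge0$. Then $v+g=px$ and $\sum_jg_{ij}=h_i$. Multiplying the definition of $\dot s$ by $x$ gives $v\eta=(v+g)a-gb$, that is, $v\omega=g(a-b)$. Since $2a(a-b)\ge a^2-b^2$,
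$$v\eta^2=v\omega^2+2ga(a-b)+va^2\ \ge\ v\omega^2+(v+g)a^2-gb^2 .$$
Summing over all pairs yields
$$\sum v\eta^2\ \ge\ \sum v\omega^2+\sum_jp_ja_j^2-\sum_ih_ib_i^2. \tag{12}$$

Now insert (11) and (12) into (10). By (6) and $\sum_iW_{ij}=1$,
$$\begin{aligned}
\sum e^2/v-Q\ &\ge\ \sum_jp_ja_j^2+\sum_i\bigl(h_ib_i^2-2b_iq_i+2b_ie_i\bigr)\\
&=\ \sum_i\bigl(\kappa_ib_i^2+2e_ib_i\bigr)+\sum W_{ij}p_j\bigl((a_j-\gamma^+b_i)^2+\lambda b_i^2-2\Delta b_i\bigr)\\
&\ge\ -\sum_i\frac{e_i^2}{\kappa_i}-\frac{\Delta^2}{\lambda}\sum_jp_j .
\end{aligned}$$
By (5), each of $\sum e^2/v$ and $\sum_ie_i^2/\kappa_i$ is at most $4\|e\|_1^2$. This proves the bound.

If $e=0$ and $\Delta=0$, the bound forces $\zeta=\omega=0$, and (9) then gives $a=\eta=0$. Thus $\dot x$, $\dot p$ and $\dot s$ vanish, and so does $\dot\beta$ by Assumption 1. The square system (7) is therefore nonsingular. ∎

We choose the step length by writing $\gamma=\tau^2$, starting from $\tau^0=1/(3n)$, and setting
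$$\tau^+=\tau+\delta(1-\tau),\qquad \gamma^+=(\tau^+)^2,\qquad \delta=\frac1{60n}. \tag{13}$$

**Lemma 2.** *If $\tau^0\le\tau<1$ and $(x,p,\beta)$ is centered at $\gamma=\tau^2$, then the point (8) is well defined and centered at $\gamma^+$.*

*Proof.* Since $\delta\le\tau/20$, we have $\tau^+\le2\tau$ and
$$\Delta=\delta(1-\tau)(\tau+\tau^+)\le3\delta\tau(1-\gamma)\le\tfrac14\gamma(1-\gamma).$$
Hence $\lambda\ge\gamma(1-\gamma)-2\Delta\ge\frac12\gamma(1-\gamma)$. Using $\Delta^2\le9\delta^2\gamma(1-\gamma)^2$ and (5), Lemma 1 gives
$$Q\le\frac8{400}+18\,\delta^2n^2=\frac1{40}.$$

Because $v\ge\frac14$, every pair $(i,j)$ satisfies $(|\zeta|+|\omega|)^2\le8Q<\frac14$ and $|e/v|\le\frac15$. By (9), each of
$$a=e/v-\zeta-\omega,\qquad a+\zeta=e/v-\omega,\qquad \eta=e/v-\zeta$$
has absolute value at most $\frac7{10}$. It follows that
$$p^+=p(1+a),\qquad x^+=x\,\frac{1+a+\zeta}{1+a},\qquad s^+=s(1+\eta)$$
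are all positive.

We have $\sum_ix^+_{ij}=1$ and $p^+x^+=px+p\dot x+x\dot p$. So the third equation of (7) gives the budget equations of (4) at $\gamma^+$. Finally,
$$x^+s^+=v\Bigl(1+\eta+\zeta\,\frac{1+\eta}{1+a}\Bigr)=v(1+\eta+\zeta)+\frac{v\zeta\omega}{1+a}=c+\frac{v\zeta\omega}{1+a}.$$
Therefore $\|v^+-c\|_1\le\frac{10}3\cdot\frac Q2\le\frac1{24}<\frac1{20}$. ∎

### 2.3 Complexity analysis

The algorithm repeats (13), (7) and (8) until $(1+\epsilon)\gamma\ge1$. After $k$ iterations,
$$1-\gamma\le2(1-\tau)\le2\exp(-k\delta).$$
For $\epsilon\le1$, the stopping test is met as soon as $1-\gamma\le\epsilon/2$.

In each iteration, the first equation of (7) expresses $\dot x$ in terms of $(\dot p,\dot\beta)$. The remaining $2n$ equations in $2n$ unknowns are formed in $O(n^2)$ operations and solved in $O(n^3)$. This proves the following.

**Theorem 1.** *Under Assumption 1, for any endowment matrix $W$ and any $0<\epsilon\le1$, the algorithm finds an $\epsilon$-equilibrium in at most $\lceil60n\ln(4/\epsilon)\rceil$ iterations, each of $O(n^3)$ arithmetic operations.*

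The approximation theorems of [19] follow by scaling.

**Corollary 1.** *Let Assumption 1 hold.*

*(a) In the Arrow-Debreu model, for $0<\epsilon\le\frac12$, we find in $O(n\log(1/\epsilon))$ iterations an allocation $x\ge0$, prices $p>0$ and a number $\theta<\epsilon$ with*
$$\sum_ix_{ij}=1+\theta\quad\forall j,\qquad \sum_ku_{ik}x_{ik}\ge u_{ij}\frac{p_i}{p_j}\quad\forall i,j .$$

*(b) In the Fisher model, for $0<\epsilon\le M/2$, we find in $O(n\log(M/\epsilon))$ iterations a primal-dual feasible point of the Eisenberg-Gale program, meaning $x,\beta,s\ge0$ and $\sum_ix_{ij}=1$ for all $j$, with*
$$\sum_i|\beta_iU_i-w_i|+\sum x_{ij}s_{ij}\le\epsilon .$$

*Proof.* For (a), compute a $\theta$-equilibrium with $\theta=\epsilon/2$. Then $(1+\theta)U_i\ge p_i/\beta_i\ge u_{ij}p_i/p_j$, so the allocation $(1+\theta)x$ has the required properties.

For (b), compute an $(\epsilon/M)$-equilibrium and scale it so that $\sum_jp_j=M+\epsilon$. Then (1) says that $\beta_iU_i\ge w_i$. By (2), the displayed sum equals $\sum_jp_j-M=\epsilon$. ∎

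Part (a) is Theorem 5 of [19]. Part (b) implies Theorem 2 there, because $M\le n\max_iw_i$ and the 1-norm bounds the Euclidean norm.

## 3 Rounding to an Exact Equilibrium

Now let the data $u_{ij}$, and $w_i$ in the Fisher model, be rational with total bit-length $L$. Each of the $n^2$ entries of $u$ takes at least one bit, so $L\ge n^2$. In the Fisher model put $m_i=w_i$. In the Arrow-Debreu model put $m_i=p_i$ and $M=1$. In both cases $m_i=(Wp)_i$ whenever $\sum_jp_j=M$.

### 3.1 Moving to a vertex

Let $f_{ij}$ stand for the payment $p_jx_{ij}$, and let $P$ be the set of points $(f,p,\beta,t)$ satisfying
$$\begin{gathered}
f\ge0,\qquad \beta\ge0,\qquad 0\le t\le M,\qquad s_{ij}=p_j-u_{ij}\beta_i\ge0\quad\forall i,j,\\
\sum_jp_j=M,\qquad \sum_if_{ij}=p_j\quad\forall j,\qquad \sum_jf_{ij}\ge m_i-t\quad\forall i .
\end{gathered}$$
This polyhedron is bounded by Assumption 1.

**Lemma 3.** *In $O(n^4L)$ arithmetic operations we can find a point of $P$ with $t=0$ and $f_{ij}s_{ij}=0$ for all $i,j$.*

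*Proof.* Clear the denominator in each constraint of $P$, and let $D$ be the product of the Euclidean norms of the resulting integer coefficient rows. Each $u_{ij}$ and each $w_i$ occurs in one constraint. The number $M$ has bit-length $O(L)$ and occurs in two. All other coefficients of the original constraints are $0$ or $\pm1$, and only $2n+1$ rows can have more than two nonzeros. Hence $D\le2^{O(L+n^2)}=2^{O(L)}$.

By Cramer's rule and Hadamard's inequality, the coordinates of any vertex of $P$ have a common denominator of at most $D$. The denominator of each $u_{ij}$ is also at most $D$. So at a vertex, each of $t$, $f_{ij}$ and $s_{ij}$ is either zero or at least $D^{-2}$.

Choose $\epsilon=2^{-O(L)}$ with $\epsilon\le1$ and $2n^2M\sqrt\epsilon<D^{-2}$. By Theorem 1 we obtain an $\epsilon$-equilibrium in $O(n^4L)$ operations. Scale it so that $\sum_jp_j=M$, and set $f_{ij}=p_jx_{ij}$ and $t=\epsilon M$. The resulting point $z$ lies in $P$, because
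$$\sum_jf_{ij}\ge\beta_iU_i\ge\frac{m_i}{1+\epsilon}\ge m_i-t .$$
By (1) and (2) we have $\sum xs\le\epsilon M$. Thus $f_{ij}s_{ij}\le\epsilon M^2$, and $\min\{f_{ij},s_{ij}\}\le M\sqrt\epsilon$.

Let $\ell_{ij}$ be whichever of the two linear functions $f_{ij}$ and $s_{ij}$ is smaller at $z$, and put $\ell=t+\sum\ell_{ij}$. Then
$$\ell(z)\le2n^2M\sqrt\epsilon<D^{-2}.$$
Every term of $\ell$ is nonnegative on $P$. At any vertex with $\ell\le\ell(z)$, all these terms must therefore vanish, and such a vertex proves the lemma.

To find one, start at $z$ and maintain a basis for the null space of the tight constraints. While this space is nonzero, take a basis vector and choose its sign so that $\ell$ does not increase along it. Move in that direction until another constraint becomes tight, which must happen because $P$ is bounded. Each move lowers the dimension of the null space, so the process ends at a vertex.

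There are $O(n^2)$ variables and $O(n^2)$ constraints. Each move costs $O(n^4)$ operations, and so does the elimination step that updates the basis for one tight constraint. The total is $O(n^6)$, which is $O(n^4L)$. ∎

### 3.2 Recovering the equilibrium

Consider the point found in Lemma 3. The inequalities $\sum_jf_{ij}\ge m_i$ hold with equality, since both sides sum over $i$ to $M$.

If $p>0$ and $\beta>0$, then $x_{ij}=f_{ij}/p_j$ clears the market and satisfies
$$s\ge0,\qquad \sum_jp_jx_{ij}=m_i=\beta_iU_i\quad\forall i. \tag{14}$$
This is an equilibrium: every player spends exactly the income $m_i$ and attains the upper bound $m_i/\beta_i$ on affordable utility.

Only positivity remains. We use two implications:
$$p_j=0\ \text{ and }\ u_{ij}>0\ \Longrightarrow\ \beta_i=0,\qquad\qquad \beta_i=0\ \Longrightarrow\ m_i=0. \tag{15}$$
The first follows from $s_{ij}\ge0$. For the second, $\beta_i=0$ gives $s_{ij}=p_j\ge f_{ij}$. Then $f_{ij}^2\le f_{ij}s_{ij}=0$ for all $j$, so $m_i=0$.

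In the Fisher model every $m_i$ is positive, so $\beta>0$. If every good is valued by someone, then $p>0$ as well. We have proved:

**Theorem 2.** *Consider a Fisher market with rational data and positive budgets, in which every player values some good and every good is valued by some player. An exact equilibrium can be computed in $O(n^4L)$ arithmetic operations.*

For the Arrow-Debreu model, let $G$ be the directed graph with an arc $i\to j$ whenever $u_{ij}>0$. A loop counts as a cycle. The existence criterion below is Gale's [8], in the form given in [3]. The reduction to strongly connected components is also known; see [9].

**Theorem 3.** *An Arrow-Debreu market with rational data satisfying Assumption 1 has an equilibrium with positive prices if and only if every vertex of $G$ lies on a cycle. In that case an exact equilibrium can be computed in $O(n^4L)$ arithmetic operations.*

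*Proof.* In an equilibrium, each player $i$ spends the whole income $p_i>0$, and spends it only on goods that the player values. The payments thus form a circulation on $G$ with positive flow through every vertex. Hence every vertex lies on a cycle.

Conversely, suppose first that $G$ is strongly connected, and apply Lemma 3. By (15), if $p_j=0$ and $i\to j$ is an arc, then $p_i=0$. One zero price would therefore make all prices zero, contradicting $\sum_jp_j=1$. So $p>0$, and (15) gives $\beta>0$. We obtain (14).

In general, if every vertex lies on a cycle, each strongly connected component is itself a market satisfying Assumption 1. Solve these markets separately, at a total cost of $O(n^4L)$, and put $x_{ij}=0$ between different components.

Order the components so that all arcs between them point forward. Taking them in this order, multiply the variables $(p,\beta)$ of each by a positive factor large enough that $p_j\ge u_{ij}\beta_i$ on all arcs entering it. This costs $O(n^2)$ operations, after which (14) holds for the whole market. ∎

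The allocation in Theorem 3 satisfies the system of Corollary 1(a) with $\theta=0$, which is the exact solution sought in Corollary 4 of [19].

The cycle condition is needed. The version of [19] that we cite assumes only that each row and each column of $u$ has a positive entry. If the positive entries are $u_{11},u_{12},u_{23},u_{33}$, an example taken from [9], that assumption holds but no equilibrium exists.

## 4 Final Remarks

Lemma 1 uses only two properties of the endowments: $W$ is nonnegative and its columns sum to one. This is why the two models need no separate treatment. It also shows that the approximation bound holds for the arbitrary initial bundles discussed at the end of [19], with $n$ players and $n$ goods. We have stated the exact bounds only for the two models that Ye solves exactly.

On Ye's original path the margin $\kappa_i$ is zero. Our proof uses a positive margin both to keep $\beta$ positive and to absorb the centering error in Lemma 1. We make no claim about Newton's method on the unmodified path.

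## References

[1] K. M. Anstreicher. "Interior-point algorithms for a generalization of linear programming and weighted centring." *Optimization Methods and Software*, 27, 2012.

[2] K. J. Arrow and G. Debreu. "Existence of an equilibrium for a competitive economy." *Econometrica*, 22:265–290, 1954.

[3] N. R. Devanur, J. Garg and L. A. Végh. "A rational convex program for linear Arrow-Debreu markets." arXiv:1307.8037, 2013.

[4] R. Duan, J. Garg and K. Mehlhorn. "An improved combinatorial polynomial algorithm for the linear Arrow-Debreu market." arXiv:1510.02694, 2015.

[5] R. Duan and K. Mehlhorn. "A combinatorial polynomial algorithm for the linear Arrow-Debreu market." arXiv:1212.0979, 2012.

[6] B. C. Eaves. "A finite algorithm for the linear exchange model." *J. of Mathematical Economics*, 3:197–203, 1976.

[7] E. Eisenberg and D. Gale. "Consensus of subjective probabilities: The pari-mutuel method." *Annals of Mathematical Statistics*, 30:165–168, 1959.

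[8] D. Gale. "The linear exchange model." *J. of Mathematical Economics*, 3:205–209, 1976.

[9] J. Garg and L. A. Végh. "A strongly polynomial algorithm for linear exchange markets." arXiv:1809.06266, 2018.

[10] K. Jain. "A polynomial time algorithm for computing an Arrow-Debreu market equilibrium for linear utilities." *SIAM J. on Computing*, 37:303–318, 2007.

[11] S. Jiang, L. Li, A. Sidford and C. Zhang. "Two-sparse finite-sum optimization." arXiv:2612.06765, 2026.

[12] N. Karmarkar. "A new polynomial-time algorithm for linear programming." *Combinatorica*, 4:373–395, 1984.

[13] M. Kojima, S. Mizuno and A. Yoshise. "A polynomial-time algorithm for a class of linear complementarity problems." *Math. Programming*, 44:1–26, 1989.

[14] N. Megiddo. "Pathways to the optimal set in linear programming." In *Progress in Mathematical Programming*, pages 131–158. Springer, 1989.

[15] R. D. C. Monteiro and I. Adler. "Interior path following primal-dual algorithms. Part I: Linear programming." *Math. Programming*, 44:27–41, 1989.

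[16] E. Nenakhov and M. Primak. "About one algorithm for finding the solution of the Arrow-Debreu model." *Kibernetica*, (3):127–128, 1983.

[17] Yu. E. Nesterov and A. S. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

[18] F. A. Potra. "Weighted complementarity problems—a new paradigm for computing equilibria." *SIAM J. on Optimization*, 22, 2012.

[19] Y. Ye. "A path to the Arrow-Debreu competitive market equilibrium." *Math. Programming*, 111:315–348, 2008. Theorem and equation numbers refer to the manuscript revised April 13, 2005.
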